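# Can a Learner's Mistakes be Perfectly Random?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary sequence $X_1,X_2,\ldots$ is drawn by an unknown stationary source, such as a Markov source of unknown order. A learner predicts each bit from the preceding ones and marks some of its predictions before seeing their outcome. Let $\zeta$ be the sequence of its error bits at the marked times. We construct one deterministic polynomial-time learner for which $\zeta$ is *exactly* an infinite sequence of independent fair bits, for every stationary source without atoms. No ergodicity, mixing or positive entropy is needed. This extends von Neumann's fair-coin procedure to the largest possible class of stationary sources. We also determine the price of this generality. On ergodic sources of positive entropy the learner obtains $(1-o(1))\log_2 n$ fair bits by time $n$, and no procedure that is exact for Markov sources of all orders can ever obtain more than $\log_2 n$. Finally, we give a randomized learner whose errors at its $0$-predictions are, for every stationary source, within total variation $\epsilon$ of a mixture of coin-tossing sequences.

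## 1. Overview

Let $\{X_t\}$ be a stationary sequence of binary random variables. We call its law $\mathbb P$ the *source*, and write $X^{(n)}=X_1\cdots X_n$ and $\beta=\mathbb P(X_t=1)$. A source is *positive Markov* if it is a Markov chain of some finite order $k^*$ in which both bits have positive probability at every state. It is *non-atomic* if every single infinite sequence has probability zero. Positive Markov sources are non-atomic. So are all ergodic sources of positive entropy, and many of entropy zero, such as Sturmian sources.

At time $t$ a *learner* uses $X^{(t-1)}$ to issue a prediction $Y_t$ and to decide whether to *mark* the time $t$. Its error bit is $\xi_t=X_t\oplus Y_t$. Let $\tau_1<\tau_2<\cdots$ be the marked times, and let $\nu_n$ be their number up to time $n$. The marks form a selection rule, which picks from the mistake sequence the subsequence
$$\zeta=\zeta_1\zeta_2\cdots,\qquad \zeta_j=\xi_{\tau_j}.$$

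Ratsaby [14] asked how random $\zeta$ is when the learner fits a Markov model without knowing $k^*$ and the marked times are its $0$-predictions. He measured randomness by the distance between $\beta$ and the frequency of $1$s in $\zeta$. We ask about the entire distribution of $\zeta$.

*Randomness problem*: Is there a single deterministic learner whose marked mistakes are exactly independent fair bits, whatever the source? If so, how many times can it mark?

The fair coin is the only candidate for a law of $\zeta$ that does not depend on the source, since a fair-coin source produces it for every learner. A source with an atom must be excluded, since it gives $\zeta$ an atom. We show that there is no other obstacle.

## 2. Introduction

A learner that solves the problem is in particular a generator of perfectly fair bits from an unknown source. Von Neumann [11] gave such a generator for a biased coin, and Elias [6] and Peres [13] made it efficient. Elias [6], Blum [2] and Zhou and Bruck [18] treated Markov chains with a known state space. These generators exploit the fact that certain rearrangements of the sample have equal probability, and for this they need a bound on the order.

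Without such a bound, the results known to us are approximate. Seroussi and Weinberger [16] give a nearly uniform generator for Markov sources of unknown order. For general stationary sources, Visweswariah, Kulkarni and Verdú [17] and Garivier [8] obtain outputs whose divergence from uniform is $o(n)$. If stationarity is dropped, Santha and Vazirani [15] showed that not even one nearly fair bit can be obtained, although every bit of the source has conditional probability bounded away from $0$ and $1$. On the side of prediction, Leshem [10] obtains a Martin-Löf random error trace from a computable Bernoulli source. To our knowledge, no procedure was known that yields even one exactly fair bit from every positive Markov source.

An ordinary learner does not come close. Suppose each bit repeats the previous one with probability $9/10$. A well-trained first-order learner predicts the previous bit, so the frequency of $1$s at its $0$-predictions tends to $1/10$, whereas $\beta=1/2$. We make no use of the bound stated in [14].

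*Problem setting*: The source is stationary and unknown. Logarithms are to base $2$, and $\log^*$ is the iterated logarithm. A word $w$ has *period* $q\ge1$ if $w_i=w_{i+q}$ whenever both are defined. A word of length $n$ is *repetitive* if at least $n/2$ of its positions can be covered by at most $\log n$ disjoint intervals whose subwords have periods summing to at most $n/16$. A learner is *exact* for a source if $\zeta$ is almost surely infinite and its bits are independent and fair.

Our main result is the following.

**Theorem 1.** *There are a deterministic polynomial-time learner and an absolute constant $C$ such that the following hold for every non-atomic stationary source.*

(a) *The learner is exact. Moreover, for each $\ell$, the word $\zeta_1\cdots\zeta_\ell$ is independent of $(X_{\tau_\ell},X_{\tau_\ell+1},\ldots)$.*

(b) *For integers $n,\ell$ with $1\le\ell\le\log n$, and $u=\log n-\ell$,*
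$$\mathbb P\bigl(\nu_n<\ell\ \text{ and }\ X^{(n)}\text{ is not repetitive}\bigr)\le C\,(u+\log^*n)\,2^{-u}.$$

(c) *If the source is ergodic with positive entropy, then almost surely $\nu_n\ge\log n-3\log\log n$ for all large $n$.*

The next theorem shows that this rate is optimal. It holds for any deterministic procedure that reads the data and appends bits to an output $\zeta$, with $\nu_n$ the number of bits produced from $X^{(n)}$.

**Theorem 2.** *Suppose a procedure is exact for every positive Markov source.*

(a) *On every input, $\nu_n\le\log q\le\log n$, where $q$ is the least period of $X^{(n)}$.*

(b) *For every i.i.d. source, and $\ell,u$ as in Theorem 1, $\ \mathbb P(\nu_n<\ell)\ge 2^{-u}/4$.*

*Suppose instead only that, for every positive Markov source, $\zeta_1\cdots\zeta_\ell$ exists and is within total variation $\delta$ of uniform.*

(c) *For every i.i.d. source and every $n$, $\ \mathbb P(\nu_n\ge\ell)\le\delta+n2^{-\ell}$.*

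Our last result concerns the particular marks of [14], the $0$-predictions. Here $\zeta$ is a subsequence of the data, so it cannot be fair when the source is a biased coin. It can nevertheless be made a coin-tossing sequence whose bias is close to $\beta$.

**Theorem 3.** *Let $0<\epsilon<1$ and $m\ge1$. There is a learner with private randomness, marking exactly its $0$-predictions, with the following property. For every stationary source, $\zeta$ is almost surely infinite. It can be coupled with a random variable $\Theta\in[0,1]$ and a sequence $\zeta'$, which is i.i.d. Bernoulli$(\Theta)$ given $\Theta$ and the data, so that*
$$\sum_{j\ge1}\mathbb P(\zeta_j\ne\zeta'_j)\le\epsilon,\qquad \mathbb E\Theta=\beta,\qquad \mathbb E|\Theta-\beta|\le\epsilon+\mathbb E\Bigl|\frac1m\sum_{t=1}^mX_t-\beta\Bigr|.$$

Some remarks are in order before the proofs.

1. The learner of Theorem 1 may predict as it likes at unmarked times. Hence any deterministic predictor can be altered in at most $\log n$ of its first $n$ predictions so that its marked mistakes are perfectly random.

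2. The order $k^*$ has no effect on the bounds. Suppose each bit has conditional probability at most $1-\alpha$ given the past. A choice of intervals and periods in the definition of a repetitive word determines at least $7n/16$ bits from earlier ones. So $X^{(n)}$ is repetitive with probability at most $(n+1)^{3\log n}(1-\alpha)^{7n/16}$. In particular, stationarity alone removes the obstruction of [15].

3. With a known bound on $k^*$, fair bits can be generated at the entropy rate [6, 18]. Theorems 1 and 2 show that without such a bound the optimal yield is $(1+o(1))\log n$. By Theorem 2(c), tolerating a small error that is uniform over the sources does not change this.

4. In Theorem 3, $\zeta$ and $\zeta'$ almost surely differ in only finitely many places, and they coincide with probability at least $1-\epsilon$. For an ergodic source the last expectation in the theorem tends to $0$ as the training length $m$ grows. We do not know whether the private randomness can be removed for non-atomic sources.

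## 3. Proof of Theorem 1

Extend the source to all $t\in\mathbb Z$. For each integer $s$, imagine a *copy* of the learner that reads $X_{s+1},X_{s+2},\ldots$. The true learner is copy $0$.

We will group the copies into teams of size $2^d$ whose members have all $2^d$ possible records of $d$ error bits. Two teams of equal size merge by making opposite predictions for the same bit. By stationarity, copy $0$ is equally likely to be any member of its team, and so its record is uniform.

Grouping an orbit into nested classes of size $2^d$ is the idea behind Dye's theorem [5], and hierarchical invariant matchings appear in Holroyd and Peres [9]. Those constructions may inspect the whole configuration. Here a copy sees nothing before its own starting time, yet it must act simultaneously with partners that started earlier, and no copy may be left out.

We use two standard consequences of stationarity. The first is Poincaré recurrence: a subset of $\mathbb R$ that is determined by $X$, and translates when $X$ is shifted, is almost surely empty or unbounded in both directions. The second is the mass transport identity. If $F(s,s')\ge0$ depends on $X$ in a shift-covariant way, then $\mathbb EF(0,s)=\mathbb EF(-s,0)$, and hence
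$$\mathbb E\sum_sF(0,s)=\mathbb E\sum_sF(s,0).\tag{3.1}$$

### Markers

We need two published results.

* (Cole and Vishkin [3].) Consider disjoint oriented paths, finite or infinite, properly coloured with $Q\ge4$ colours. There is a rule that selects a maximal independent set and decides each vertex from the coloured path within distance $O(\log^*Q)$ of it. It runs in time polynomial in $\log Q$.
* (Fine and Wilf [7].) A word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$.

Put $b_k=c\,2^k\log^*\bigl(2^{2^{k+1}}\bigr)$, where $c\ge4$ is a sufficiently large even constant. Note that $k^2\le b_k$ and $\sum_{i\le k}b_i\le2b_k$.

**Lemma 4.** *For every $k\ge1$ there is a rule, running in time polynomial in $2^k$, that decides from $X_{p+1}\cdots X_{p+b_k}$ whether the integer $p$ is a* $k$-marker. *It has the following properties.*

(i) *Distinct $k$-markers are at least $2^k$ apart.*

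(ii) *If $x<y$ are integers and $[x,y)$ contains no $k$-marker, then the data on $(x+b_k,y]$ have a period less than $2^k$.*

*Proof.* Give each integer $t$ the colour $X_{t+1}\cdots X_{t+2^{k+1}}$. Let $A_0$ be the set of $t$ whose colour has no period less than $2^k$. Two points of $A_0$ at distance less than $2^k$ have different colours, since otherwise their distance would be such a period.

For $i=1,\ldots,k$, join two points of $A_{i-1}$ if their distance is less than $2^i$. By induction the points of $A_{i-1}$ are at least $2^{i-1}$ apart, so each has at most one neighbour on either side. The graph is therefore a properly coloured union of oriented paths. Let $A_i$ be its Cole–Vishkin maximal independent set.

The points of $A_k$ are at least $2^k$ apart. Every point of $A_0$ is at distance less than $2^{k+1}$ from $A_k$. Summing the ranges of the $k$ rounds shows that, for large $c$, the event $t\in A_k$ depends only on the data in $(t-b_k/2,\,t+b_k/2]$. Call $p$ a $k$-marker if $p+b_k/2\in A_k$. Then (i) holds.

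If $[x,y)$ has no marker, then $[x+b_k,y)$ has no point of $A_0$, because $b_k/2\ge2^{k+1}$. So all colours in this range have least period below $2^k$. Consecutive colours overlap in $2^{k+1}-1$ bits, and by Fine–Wilf their least periods agree. This gives (ii). $\square$

There are only countably many eventually periodic sequences. So for a non-atomic source, (ii) and recurrence show that the $k$-markers are almost surely unbounded in both directions. If $p'<p$ are consecutive $k$-markers, we call the real interval $(p',p]$ a *$k$-cell*.

### The construction

A *token* has a real *position* and an integer *grade* $d\ge0$. It carries a *team* of $2^d$ copies. Initially there is a token of grade $0$ at each integer $s$, with team $\{s\}$.

List the pairs $(k,d)$ with $0\le d<k$ in lexicographic order as $(k_j,d_j)$, $j=1,2,\ldots$. Define times by $T_0(x)=\lceil x\rceil$ and
$$T_j(x)=1+\max\{T_{j-1}(p),\ p+b_{k_j}\},\qquad p=\text{the first $k_j$-marker}\ge x.\tag{3.2}$$
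By induction, $T_j(x)$ is nondecreasing in $x$ and strictly increasing in $j$. It is constant on each $k_j$-cell.

**Step $j$.** Write $(k,d)=(k_j,d_j)$. Only tokens of grade $d$ are affected. The following is done simultaneously for every $k$-cell $(p',p]$ that contains such tokens.

Let their positions be $x_1>\cdots>x_r$, and call $i$ the *rank* of $x_i$. Let $x_{r+1}$ be the nearest token of grade $d$ to the left of the cell. The cell handles $x_2,\ldots,x_{r+1}$. It leaves $x_1$ to the next occupied cell on its right, so each token is handled exactly once.

* For each even $i\le r$, the tokens $x_i$ and $x_{i+1}$ merge into one token of grade $d+1$ at position $x_i$, which carries both teams. All members of both teams mark the time $T_j(p)$. At that time the team of $x_i$ predicts $0$ and the team of $x_{i+1}$ predicts $1$.
* If $r$ is odd, the remaining token $x_{r+1}$ keeps its grade and team and moves to $p'+2^{-j}$.

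The construction is shift-covariant. By recurrence, almost surely at every step the tokens of a given grade are absent or unbounded in both directions. So $x_{r+1}$ and the next occupied cell exist. This is what allows a token of even rank to rely on a partner that it cannot see.

Before step $j$, every position is an integer, or an integer plus $2^{-i}$ with $1\le i<j$. Thus $p'+2^{-j}$ is a new position, and it lies to the left of $x_r$. Positions therefore remain distinct, and we have:
$$\text{in step }j\text{ a team moves only rightwards, and not past the next token of its grade.}\tag{3.3}$$

Let $y_j(s)\ge s$ be the position of the team of copy $s$ after step $j$. If this copy merges in step $j$, it marks the time $T_j(y_j(s))$. These times increase strictly with $j$.

**Lemma 5.** *There is one deterministic polynomial-time learner which, run on $X_{s+1},X_{s+2},\ldots$, almost surely makes exactly the marks and marked predictions assigned to copy $s$.*

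*Proof.* We first prove a claim by induction on $j$. For any possible position $y\ge s$, one can compute $T_j(y)$, and the positions and grades of all tokens in $[s,y]$ after step $j$, by reading only bits $X_t$ with $s<t<T_j(y)$.

For $j=0$ no bits are needed. For $j\ge1$, find the first $k_j$-marker $p\ge y$ and all $k_j$-markers in $[s,p]$. This uses the bits up to $p+b_{k_j}$. By induction, compute $T_{j-1}(p)$ and the tokens in $[s,p]$ before step $j$. By (3.2), all bits read precede time $T_j(y)$.

Ranks are counted from the right, so the rank of each token of grade $d_j$ in $[s,p]$ is now known. After the step, the tokens in $[s,p]$ are:

* the old tokens of other grades;
* a token of grade $d_j+1$ at each position of even rank;
* a token of grade $d_j$ at $p'+2^{-j}$ for each cell contained in $[s,p]$ that has left end $p'$ and odd $r$.

All of these are known. A cell with $p'<s$ contributes no token of the last kind, since then $p'+2^{-j}<s$. The claim follows.

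Now suppose copy $s$ knows its position and grade before step $j$. It computes the part of its cell to the right of its position. If its grade is not $d_j$, it does nothing further. Otherwise it knows its rank $i$ and acts as follows.

* If $i$ is even, it merges and schedules the prediction $0$.
* If $i\ge3$ is odd, it moves to $x_{i-1}$, merges and schedules the prediction $1$.
* If $i=1$, it examines the following cells in turn until it finds one with $r\ge1$ tokens of grade $d_j$. If $r$ is even, it moves to that cell's $x_r$, merges and schedules the prediction $1$. If $r$ is odd, it moves to that cell's $p'+2^{-j}$.

By the claim and the monotonicity of $T$, every bit read in steps $1,\ldots,j$ precedes time $T_j(y_j(s))$. Each prediction is therefore scheduled before its bit is read.

In coordinates relative to $s$, this procedure does not depend on $s$. It is defined on every input: if a search never ends, there are no further marks. Only $O(\log^2 n)$ steps can begin within the first $n$ bits, and each takes polynomial time on those bits. $\square$

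### Exactness

Write $y_j=y_j(0)$, and let $g_j$ be the grade of copy $0$ after step $j$.

**Lemma 6.** (i) *If $1\le\ell\le k$ and $J$ is the step $(k,\ell-1)$, then $\mathbb P(g_J<\ell)\le2^{\ell-k}$.*

(ii) *For every $j$, $\ \mathbb E(y_j-y_{j-1})\le2^{d_j}$.*

*Proof.* (i) Let $d<\ell$. After step $(k,d)$ each $k$-cell contains at most one token of grade $d$. The later steps up to $J$ neither create nor change tokens of this grade. Let every member of such a team send unit mass to the left end of its cell. A marker receives at most $2^d$. By (3.1) and Lemma 4(i),
$$\mathbb P(g_J=d)\le2^d\,\mathbb P(0\text{ is a $k$-marker})\le2^{d-k}.$$
Now sum over $d<\ell$.

(ii) Let $F(s,s')$ be the length of $[y_{j-1}(s),y_j(s)]\cap[s',s'+1]$. Only teams of size $2^{d_j}$ move, and by (3.3) their paths have disjoint interiors. Hence $\sum_sF(s,0)\le2^{d_j}$, and (3.1) applies. $\square$

Letting $k\to\infty$ in (i) shows that almost surely every copy reaches every grade. In particular, $\zeta$ is infinite.

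We claim that the members of a team of grade $d$ have each marked $d$ times, and that their error records are all the words of $\{0,1\}^d$, each occurring once. This is trivial for $d=0$. When two such teams merge at time $t$, one appends $X_t$ to all its records and the other appends $1-X_t$. So the claim holds for grade $d+1$.

Fix $\ell\ge1$. Call the team of a copy on reaching grade $\ell$ its *$\ell$-team*. The $\ell$-teams partition $\mathbb Z$, and the members of one $\ell$-team share their $\ell$th marked time $t$.

Fix $z\in\{0,1\}^\ell$ and a measurable set $A$ of sequences. Let each copy send unit mass to the member of its $\ell$-team whose record is $z$, provided that $(X_t,X_{t+1},\ldots)\in A$. Then (3.1) reads
$$\mathbb P\bigl((X_{\tau_\ell},X_{\tau_\ell+1},\ldots)\in A\bigr)=2^\ell\,\mathbb P\bigl(\zeta_1\cdots\zeta_\ell=z,\ (X_{\tau_\ell},X_{\tau_\ell+1},\ldots)\in A\bigr).$$
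This proves (a).

### The rate

For (b) we may assume that $n$ is large, by increasing $C$. Let $k$ be the largest integer with $b_k\le n/32$. Then $k\le\log n-2$ and $2^{-k}\le C_1(\log^*n)/n$ for an absolute constant $C_1$. If $\ell>k$, the bound in (b) is trivial for $C\ge C_1$. So assume $\ell\le k$.

Let $J$ be the step $(k,\ell-1)$, so that $J\le k^2\le b_k$. Put
$$D=\sum_{j\le J,\ d_j<\ell}(y_j-y_{j-1}).$$
By Lemma 6(ii),
$$\mathbb ED\le\sum_{i=1}^k2^{\min(i,\ell)}\le(k-\ell+2)2^\ell\le u2^\ell.$$
Lemma 6(i) and Markov's inequality now give
$$\mathbb P(g_J<\ell\ \text{ or }\ D>n/4)\le(C_1\log^*n+4u)\,2^{-u}.\tag{3.4}$$
It remains to show that if $g_J\ge\ell$, $D\le n/4$ and $\nu_n<\ell$, then $X^{(n)}$ is repetitive.

Copy $0$ reaches grade $\ell$ at some step $j\le J$. All its moves up to that step are counted in $D$, so $y_j\le D$. Therefore
$$n<\tau_\ell=T_j(y_j)\le T_J(D).$$
Put $p_{k+1}=\lceil D\rceil$, and for $i=k,\ldots,1$ let $p_i$ be the first $i$-marker $\ge p_{i+1}$. Unwinding (3.2) gives $T_J(D)\le p_1+b_k+J$. Hence $p_1>15n/16$.

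There is no $i$-marker in $[p_{i+1},p_i)$. By Lemma 4(ii), the data on $(p_{i+1}+b_i,\,p_i]$ have a period less than $2^i$. These $k$ intervals are disjoint, and their periods sum to less than $2^{k+1}\le n/16$. The number of positions of $(0,n]$ that they cover is at least
$$\frac{15n}{16}-\Bigl(\frac n4+1\Bigr)-2b_k\ \ge\ \frac n2.$$
So $X^{(n)}$ is repetitive, and (b) follows from (3.4).

For (c), let the source be ergodic with entropy rate $h>0$. Ornstein and Weiss [12] proved that the return time
$$R_l=\min\{r\ge l:\ X_{r+1}\cdots X_{r+l}=X^{(l)}\}$$
satisfies $l^{-1}\log R_l\to h$ almost surely. Thus only finitely many prefixes of the data are squares $ww$. Choose $L$ so that the probability of beginning with a square $ww$ with $|w|\ge L$ is less than $1/4$.

If the data on $(a,b]$ have period $q$, then $X_{t+1}X_{t+2}\cdots$ begins with such a square whenever $a\le t\le b-2(q+L)$. To see this, take $|w|$ to be the least multiple of $q$ that is at least $L$. A repetitive $X^{(n)}$ therefore gives at least $3n/8-2L\log n$ such values of $t$ in $[0,n)$. By the ergodic theorem, almost surely only finitely many $X^{(n)}$ are repetitive.

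Apply (b) with $n=2^i$ and $\ell=i-\lceil2\log i\rceil$. The bounds are summable in $i$. By the Borel–Cantelli lemma, almost surely $\nu_{2^i}\ge i-\lceil2\log i\rceil$ for all large $i$. Since $\nu_n$ is nondecreasing, (c) follows. $\blacksquare$

## 4. Proof of Theorem 2

Every stationary source is a weak limit of positive Markov sources. Indeed, mix it with a small multiple of the fair-coin law and take the Markov approximation of high order.

For $Z\subseteq\{0,1\}^\ell$, the set of inputs on which $\zeta$ begins with a word of $Z$ is open. The probability of an open set is lower semicontinuous under weak convergence. Hence every stationary source satisfies
$$\mathbb P(\zeta\text{ begins with a word of }Z)\le|Z|2^{-\ell}+\delta,\tag{4.1}$$
where $\delta=0$ in parts (a) and (b). We apply this to the periodic source $\mathbb P_w$, which repeats a word $w$ forever, starting from a uniformly random one of its $|w|$ phases.

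(a) Suppose an input of length $n$ with least period $q$ produces the output $z$. Let $w$ be its first $q$ bits. This input has probability at least $1/q$ under $\mathbb P_w$. So $1/q\le2^{-|z|}$ by (4.1).

(b) Choose $q\in[n,n+2^\ell)$ with $q\equiv-1\pmod{2^\ell}$, and let $w\in\{0,1\}^q$. By (4.1), each $z\in\{0,1\}^\ell$ is produced by at most $\lfloor q2^{-\ell}\rfloor$ phases. So at least $2^\ell-1$ phases never produce $\ell$ bits.

Now draw $w$ from the i.i.d. source. For each phase, the first $n$ bits have the law of $X^{(n)}$. Averaging gives
$$\mathbb P(\nu_n<\ell)\ge\frac{2^\ell-1}{q}\ge\frac{2^{\ell-1}}{2n}=\frac{2^{-u}}4.$$

(c) Let $w\in\{0,1\}^n$, and let $Z$ consist of the first $\ell$ output bits of those phases that produce so many. Then $|Z|\le n$. By (4.1), the fraction of phases with $\nu_n\ge\ell$ is at most $\delta+n2^{-\ell}$. Average over $w$ as in (b). $\blacksquare$

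## 5. Proof of Theorem 3

The proof combines two known devices. One is to wait for recurrences of the entire observed past, as in Morvai's forecasting scheme [19]. The other is to predict the average of a window from the preceding window at a random scale, as in Drucker [4]. The second device gives an accurate estimate of a local average, and the first lets us return to places where that estimate is still valid. The conclusion is a form of almost exchangeability in the sense of Berkes and Rosenthal [1].

**Parameters.** Put $\delta_j=\epsilon2^{-j-2}$ and $D_0=1$. For $j\ge1$ choose an integer $K_j\ge4/\delta_j^2$ and a multiple $L_j$ of $m$ with $L_j\ge2D_{j-1}/\delta_j$. Set $D_j=D_{j-1}+L_j2^{K_j}$. The learner draws independent numbers $N_j$, uniform on $\{L_j2^i:0\le i<K_j\}$.

**Returns.** Set $s_0=0$. Given $s_j$, let $v_j=X^{(s_j)}$, and call a time $t\ge s_j$ a *$j$-return* if $X^{(t)}$ ends with $v_j$. Let $s_{j+1}$ be the $N_{j+1}$th $j$-return after $s_j$. By recurrence these times are almost surely finite. Since $v_j$ is a suffix of $v_{j+1}$, every $(j+1)$-return is a $j$-return.

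**Selection.** We define a procedure $\Pi_j$, which starts at a $j$-return $t$ and selects one later bit. The procedure $\Pi_0$ selects $X_{t+1}$. For $j\ge1$, the procedure $\Pi_j$ draws a fresh uniform $i\in\{0,\ldots,N_j-1\}$, waits for $i$ further $(j-1)$-returns, and then runs $\Pi_{j-1}$. By induction, $\Pi_j$ ends no later than the $D_j$th $j$-return after $t$.

For each $j\ge1$ the learner runs $\Pi_j$ from time $s_j$. It predicts $0$ for the selected bits and $1$ for all others. As $N_{j+1}\ge D_j$, the $j$th run ends by time $s_{j+1}$, and the bit it selects is $\zeta_j$.

**Analysis.** Let $V_j(t)$ be the probability that $\Pi_j$, started at $t$, selects a $1$, given the data and all the $N_i$. Put $a_j=V_j(s_j)$, so that $a_0=X_1$. Given the data and the $N_i$, the bits $\zeta_j$ are independent Bernoulli$(a_j)$. We show that $a_j$ converges quickly.

Fix $j\ge0$, and condition on $N_1,\ldots,N_j$ and $v_j=v$. Since $s_j$ is a stopping time, the data then have law $\mathbb P(\,\cdot\mid X^{(|v|)}=v)$. This law is preserved by the shift to the next occurrence of $v$. So if $t_0=s_j<t_1<\cdots$ are the $j$-returns, the sequence $W_i=V_j(t_i)$ is conditionally stationary. It is also independent of $N=N_{j+1}$. By definition,
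$$a_j=W_0,\qquad a_{j+1}=\frac1N\sum_{i=N}^{2N-1}W_i.\tag{5.1}$$

Let $\sigma^2(l)\le1/4$ be the conditional variance of an average of $l$ consecutive $W_i$. Two adjacent averages of length $l$ have mean square difference $4(\sigma^2(l)-\sigma^2(2l))$. This telescopes over the $K_{j+1}$ possible values of $N$, and gives
$$\mathbb E\Bigl(a_{j+1}-\frac1N\sum_{i=0}^{N-1}W_i\Bigr)^2\le\frac1{K_{j+1}}\le\frac{\delta_{j+1}^2}4.$$

The value $W_i$ is known by time $t_{i+D_j}$. Therefore
$$\theta_{j+1}=\frac1N\sum_{i=0}^{N-D_j}W_i$$
is a function of $v_{j+1}$ and $N_1,\ldots,N_{j+1}$. The omitted terms contribute at most $D_j/N\le\delta_{j+1}/2$. We conclude that
$$\mathbb E|a_j-\theta_j|\le\delta_j\qquad(j\ge1).\tag{5.2}$$

For $j\ge1$, the number $\theta_j$ is constant under our conditioning, and each $W_i$ has the same conditional law as $a_j$. So (5.1) and (5.2) give $\mathbb E|a_{j+1}-\theta_j|\le\delta_j$, and hence $\mathbb E|a_{j+1}-a_j|\le2\delta_j$. It follows that $a_j$ converges almost surely and in $L^1$ to a limit $\Theta$, with
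$$\mathbb E|a_j-\Theta|\le2\sum_{i\ge j}\delta_i=\epsilon2^{-j}.$$

Realize $\zeta_j$ as $\mathbf 1\{U_j<a_j\}$, where the $U_j$ are independent uniform variables, independent of the data and the $N_i$. Put $\zeta'_j=\mathbf 1\{U_j<\Theta\}$. Then $\zeta'$ has the required conditional law, and $\sum_j\mathbb P(\zeta_j\ne\zeta_j')\le\epsilon$.

By (5.1), $\mathbb Ea_{j+1}=\mathbb Ea_j$, so $\mathbb E\Theta=\beta$. Finally, $a_1$ is the average of the data over $(N_1,2N_1]$, which is a union of blocks of length $m$. Convexity and stationarity give
$$\mathbb E|a_1-\beta|\le\mathbb E\Bigl|\frac1m\sum_{t=1}^mX_t-\beta\Bigr|.$$
Together with $\mathbb E|a_1-\Theta|\le\epsilon/2$, this proves the last bound. $\blacksquare$
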